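# The typical stability radius of multicriteria Boolean problems: exact exponents for Gaussian coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability radius of the Pareto set of a linear Boolean problem with $n$ variables, a fixed number $m\ge2$ of criteria and independent standard normal coefficients. For the unconstrained problem we prove that, with probability tending to one, the radius equals $n^{-1-\kappa(m-1)+o(1)}$ for all Hölder norms in the solution and criteria spaces. Here $\kappa\approx1.873$ is the root of an explicit equation. For an arbitrary feasible set chosen independently of the coefficients, the radius is at least $n^{-(2m-1)-o(1)}$ with probability tending to one, and some feasible sets attain this exponent. The latter lower bound also holds for independent coefficients with uniformly bounded unimodal densities on $[-1,1]$.

**Mathematics subject classification:** 90C09, 90C29, 90C31, 60C05.

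**Keywords and phrases:** Boolean programming, Pareto set, stability radius, Hölder metric, random coefficients, subset sums.

## 1 Introduction

The stability radius tells how accurately the data of a discrete problem must be known. Its theory for one criterion is presented in [1, 2]. For several criteria, Emelichev and Podkopaev [3] found a formula in the Chebyshev metric (see also [4]). Emelichev, Kuzmin and Mychkov [5] gave two-sided bounds for arbitrary Hölder norms $l_p$ and $l_q$, which differ by a factor of at most $n^{1/p}m^{1/q}$. These expressions involve a minimum over all inefficient solutions. They do not show how large the radius actually is, or how much stability is lost when a criterion is added.

For one random criterion such questions are related to the isolation lemma [6] and the winner gap [7]. Friedlander [8] has recently given a smoothed analysis of the scalar stability radius over 0/1 polytopes. Gap arguments were applied to Pareto sets in [9, 10], and the expected number of efficient solutions was shown to be $O(n^{2m-2})$ in [11, 12]. To our knowledge, the order of the stability radius has not been found for any $m\ge2$.

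We determine its exponent for fixed $m$ and independent standard normal coefficients. For the least stable feasible sets, each additional criterion divides the radius by $n^{2+o(1)}$. For the unconstrained problem it divides the radius by $n^{\kappa+o(1)}$, where $\kappa\approx1.873$. Neither exponent depends on the norms. In particular, for the unconstrained Gaussian problem the lower bound of [5] has the correct exponent, while the upper bound is too large by a factor $n^{1/p+o(1)}$.

Here is an informal explanation. Put $d=m-1$. There are about $n^d$ essentially different ways to weight the criteria, and for each of them about $n^d$ solutions compete for efficiency. A pair $x,y$ of competitors is within $\varepsilon$ of a change of dominance with probability about $\varepsilon n^{1-d}$. Counting pairs suggests the radius $n^{-1-2d}$. However, this event depends only on $x-y$, and in the full cube the $n^{2d}$ pairs have on average only about $n^{\kappa d}$ distinct differences.

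The proofs use several known ideas. Restricting attention to variables of small reduced cost is customary for random knapsack problems [13]. Following the growth of the set covered by subset sums is Lueker's method [14]; see [15] for several dimensions. Product measures of maximum entropy are used to count Boolean points in [16].

## 2 Problem statement and basic definitions

Let $X\subseteq\{0,1\}^n$, and let $C=[c_{ij}]$ be a real $m\times n$ matrix with rows $C_i$ and columns $v_j$. In the problem $Cx\to\min$, $x\in X$, a solution $y$ *dominates* $x$ if $Cy\le Cx$ and $Cy\ne Cx$. Undominated solutions are called *efficient* and form the Pareto set $P^m(C)$.

For $p,q\in[1,\infty]$ let $\|C'\|_{pq}$ be the $l_q$ norm of the vector $(\|C'_1\|_p,\dots,\|C'_m\|_p)$. The stability radius of [5] is
$$\rho^m(p,q)=\inf\{\|C'\|_{pq}:\ P^m(C+C')\not\subseteq P^m(C)\},$$
where $\inf\emptyset=\infty$. Let $\overline\rho$ be the same infimum over matrices $C'$ with a single nonzero entry, and put
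$$\underline\rho=\inf\{\max_{i,j}|c'_{ij}|:\ P^m(C+C')\ne P^m(C)\}.$$
Then $\underline\rho\le\rho^m(p,q)\le\overline\rho$ for all $p,q$.

A random matrix is *Gaussian* if its entries are independent and standard normal. It is *$\phi$-smooth* if its entries are independent and have unimodal densities supported in $[-1,1]$ and bounded by $\phi$. These densities may be different. Brunsch and Röglin [12, Theorem 3] proved that for every $X$ and every $\phi$-smooth $C$
$$\mathbb E|P^m(C)|=O(n^{2m-2}\phi^{m-1}),\tag{1}$$
with a constant depending only on $m$. Their theorem allows one arbitrary fixed criterion, and (1) follows by conditioning on the last row.

Throughout, $m\ge2$ is fixed, $d=m-1$, $L=\ln n$, and $|\cdot|$ is the Euclidean norm. *With high probability* means with probability tending to 1 as $n\to\infty$. An event is *negligible* if its probability is $O(n^{-A})$ for every fixed $A$. We often use the following observation.

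**(T)** Suppose that $O(L)$ successive trials are made, and that each fails with conditional probability $o(1)$, uniformly over the past. Then, for fixed $c>0$, having at least $cL$ failures is negligible. Indeed, its probability is at most $2^{O(L)}o(1)^{cL}$.

For a nonzero weight vector $\lambda\in\mathbf R^m$ put
$$t_j=\lambda\cdot v_j,\qquad a_j=\frac1{1+e^{t_j}},\qquad F_x(\lambda)=\sum_j\ln\big(1+e^{(2x_j-1)t_j}\big).$$
Thus $e^{-F_x(\lambda)}$ is the probability of $x$ under the product measure with mean $a=a(\lambda)$. The entropy of this measure is
$$H(\lambda)=\sum_js(t_j),\qquad s(t)=\ln(1+e^{-|t|})+\frac{|t|}{1+e^{|t|}}.$$
The function $s$ decreases in $|t|$. Moreover, $s(0)=\ln2$, $s(1)>1/2$ and $s(t)\le(1+|t|)e^{-|t|}\le2e^{-|t|/2}$. Direct calculation gives
$$F_x-F_y=\lambda\cdot C(x-y),\qquad \nabla F_x=C(x-a),\qquad F_x-\lambda\cdot\nabla F_x=H.\tag{2}$$
For a Gaussian matrix and fixed $\lambda$ we have
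$$v_j=t_j\lambda/|\lambda|^2+g_j,\tag{3}$$
where the $g_j$ are standard normal vectors in the $d$-dimensional space $\lambda^\perp$, independent of each other and of all the $t_j$.

## 3 Estimates of the stability radius

Define $\kappa$ by
$$\int_0^\infty\big(G_\kappa(t)-1\big)\,dt=0,\qquad\text{where}\quad G_k(t)=\frac{1+2e^{-kt/2}}{(1+e^{-t})^k}.\tag{4}$$
The integral of $G_k-1$ is continuous and strictly decreasing in $k>0$. It equals $\pi-\ln2$ for $k=1$ and $1/2-\ln2$ for $k=2$. Hence $\kappa$ is unique and $1<\kappa<2$. Numerically, $\kappa\approx1.873$. We write $G=G_\kappa$.

**Theorem 1.** *Fix $m\ge2$ and $\eta>0$. Let $X=\{0,1\}^n$ and let $C$ be Gaussian. With high probability, for all $p,q\in[1,\infty]$,*
$$n^{-1-\kappa(m-1)-\eta}\le\underline\rho\le\rho^m(p,q)\le\overline\rho\le n^{-1-\kappa(m-1)+\eta}.$$

**Theorem 2.** *Fix $m\ge2$ and $\eta>0$.*

*(a) There is a constant $K_m$ such that for every $X$, every $\phi$-smooth $C$ and every $\varepsilon>0$,*
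$$\Pr(\underline\rho<\varepsilon)\le K_m\phi^mn^{2m-1}\varepsilon .$$

*(b) If $C$ is Gaussian, then $\Pr(\underline\rho\ge n^{1-2m-\eta})\to1$ uniformly in $X$.*

*(c) Let $C$ be Gaussian, and let each Boolean vector belong to $X$ with probability $n^{1-m}$, independently of the other vectors and of $C$. Then $\overline\rho\le n^{1-2m+\eta}$ with high probability.*

We prove the lower bounds first, and then both upper bounds together.

### 3.1 Entropy of nearly efficient solutions

The first lemma says that entropy slightly above $d\ln n$ suffices to round a fractional point with error $O(1/n)$ in $d$ random directions. We need both the sharp constant $d$ and the negligible probability of failure.

**Lemma 1.** *Fix $\eta,\xi\in(0,1)$ and $K>0$. Let real numbers $t_1,\dots,t_n$ satisfy*
$$\sum_je^{-|t_j|/2}\le KL,\qquad\sum_js(t_j)\ge(d+\eta)L.$$
*Put $a_j=1/(1+e^{t_j})$, and let $g_j$ be independent standard normal vectors in $\mathbf R^d$. Outside an event that is negligible uniformly in the $t_j$, there is $y\in\{0,1\}^n$ with*
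$$\Big|\sum_j(y_j-a_j)t_j\Big|\le\xi L,\qquad\Big|\sum_j(y_j-a_j)g_j\Big|\le\frac2n .$$

**Proof.** Choose a constant $t_0>0$ such that $s(t)\le\frac{\eta}{4K}e^{-|t|/2}$ for $|t|>t_0$. Call $j$ *active* if $|t_j|\le t_0$. The active indices contribute at least $(d+3\eta/4)L$ to $\sum s(t_j)$, and their number is between $L$ and $O(L)$. For them $c_0\le a_j\le1-c_0$, where $c_0=1/(1+e^{t_0})$.

Reserve three disjoint sets $R_1,R_2,R_3$ of $k=\lfloor\delta L\rfloor$ active indices each, where $\delta=\min\{\eta/12,\xi/(6t_0)\}$. Let $I$ consist of all other indices. The active indices in $I$ contribute at least $(d+\eta/2)L$. Put $\ell=\ln L$.

The numbers $b_j=a_j(1-a_j)\le1/4$ satisfy $\sum b_j(1+t_j^2)=O(L)$. Therefore
$$\mathbb E\exp\Big(\sum b_j|g_j|^2\Big)=\prod(1-2b_j)^{-d/2}=e^{O(L)},$$
and outside a negligible event
$$\sum_jb_j|g_j|^2\le L^{1.2}.\tag{5}$$
We do not condition on (5). All exceptional events are removed by a union bound at the end.

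*Step 1. Covering a set of volume at least $1/(2\ell)$.* Take auxiliary independent Boolean variables $y_j$ with means $a_j$, and an independent vector $U$ uniform in the ball of radius $1/n$. For given vectors $g_j$ consider
$$Y=U+\sum_{j\in I}(y_j-a_j)g_j.$$
Starting from $U$, add the inactive terms first and then the active terms one by one. For the density $f$ of a partial sum put $V(f)=\int\min(f,1)$. By concavity, adding a term decreases neither $V$ nor the differential entropy.

Suppose that $V(f)\le1/\ell$ just before an active index $j$ is added. With $B=\{f>1\}$ we have
$$\Omega:=\int\min\{f(z),f(z-g_j)\}\,dz\le\int_{B+g_j}f+\int_{\mathbf R^d\setminus B}f .$$
The density of $g_j$ is at most 1. Hence the mean of the right side over $g_j$ is at most $\operatorname{vol}B+\int_{\mathbf R^d\setminus B}f=V(f)$. Say that the addition *fails* if $V(f)\le1/\ell$ and $\Omega>\ell^{-1/2}$. This has conditional probability at most $\ell^{-1/2}$. By (T) we may assume that fewer than $\eta L/4$ additions fail.

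If $\Omega\le\ell^{-1/2}$, then $y_j$ can be guessed from the new partial sum with error probability at most $\ell^{-1/2}$. The increase in entropy equals the mutual information between $y_j$ and this sum. By Fano's inequality it is at least $s(t_j)-o(1)$.

If the final value of $V$ were at most $1/\ell$, all earlier values would be so too. The entropy of $U$ is $-dL+O(1)$, so the entropy of $Y$ would be at least
$$-dL+(d+\eta/2)L-\eta L/4-o(L)\ge\eta L/5 .$$
But by (5) the second moment of $Y$ is at most $L^{1.2}+1$, so its entropy is at most $O(\ln L)$. Thus the final value of $V$ exceeds $1/\ell$.

Call $(y_j)_{j\in I}$ *regular* if
$$\Big|\sum_{I}(y_j-a_j)t_j\Big|\le\xi L/2,\qquad\Big|\sum_I(y_j-a_j)g_j\Big|\le L^{0.7}.$$
By Chebyshev's inequality, irregular vectors have total probability $O(L^{-0.2})$. Let $A$ be the union of the closed balls of radius $1/n$ centred at the sums $\sum_I(y_j-a_j)g_j$ of regular vectors. Since $V\le\operatorname{vol}A+\Pr(Y\notin A)$, we get $\operatorname{vol}A\ge1/(2\ell)$.

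*Step 2. Covering almost all of a ball.* For the current set $A$ put
$$\Delta(g)=\frac{\operatorname{vol}((A+g)\setminus A)}{\operatorname{vol}A},\qquad\Pi=\{g:\Delta(g)\le L^{-1/2}\}.$$
Examine the indices $j\in R_1$ in turn, and stop as soon as $\Pi$ has Gaussian measure at least $1/\ell$. If $g_j\notin\Pi$ and $|g_j|\le\ell$, we *use* $j$, which means replacing $A$ by
$$(A-a_jg_j)\cup(A+(1-a_j)g_j).$$
Otherwise the trial fails, and this has conditional probability $o(1)$.

Each use multiplies the volume by at least $1+L^{-1/2}$, and $A$ stays in a ball of radius $L^2$. So only $O(\ell\sqrt L)$ indices are used, and in fact $A$ stays within distance $2L^{0.7}$ of the origin. By (T), the stopping condition is reached outside a negligible event.

Consider the final set $A$. By Plancherel's identity,
$$\Delta(g)=\int(1-\cos\omega\cdot g)\,d\sigma(\omega)$$
for a probability measure $\sigma$. If $g$ is standard normal, the density of $\omega\cdot g$ modulo $2\pi$ is $O(1+1/|\omega|)$. Hence, for a small constant $c>0$, the distance from $\omega\cdot g$ to $2\pi\mathbf Z$ is at least $c\min(1,|\omega|)/\ell$ with probability at least $1-1/(2\ell)$. Integrating $\Delta$ over $\Pi$ with respect to the Gaussian measure, we obtain
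$$\int\min(1,|\omega|^2)\,d\sigma(\omega)=O(\ell^3L^{-1/2}).$$

Let $Q$ be the ball of radius $(d+1)\ell$ about the origin. Since $1-\cos\omega\cdot g\le(2+|g|^2)\min(1,|\omega|^2)$, we have
$$\int_Q\Delta(g)\,dg=O(\ell^{d+5}L^{-1/2})=o(1).$$
This integral is the average of $\operatorname{vol}((z+Q)\setminus A)$ over $z\in A$. So there is $z_0$ with
$$|z_0|\le2L^{0.7},\qquad\operatorname{vol}((z_0+Q)\setminus A)=o(1).\tag{6}$$

*Step 3. Filling the holes.* Take a $(1/n)$-net of polynomial size in the ball of radius $d\ell$ about $z_0$. The vectors $g_j$, $j\in R_2$, are independent of $A$ and $z_0$. By (6), for a net point $z$ and $j\in R_2$, both $z+g_j$ and $z-g_j$ belong to $A$ with probability $1-o(1)$. By (T), outside a negligible event every net point has such an index $j$.

*Step 4. Reaching the ball.* Let $R=\{j\in R_3:|g_j|\le\ell\}$. Let $J$ consist of the reserved indices that are not in $R$ and were not used in Step 2. Note that $R_2\subseteq J$. By (5) we can fix Boolean values on $J$ so that $|\sum_J(y_j-a_j)g_j|\le L^{0.6}$.

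For a unit vector $u$, the probability that $|u\cdot g_j|<1/\ell$ or $|g_j|>\ell$ is $o(1)$. Apply (T) at each point of a $(1/n)$-net of the unit sphere. Outside a negligible event, $\sum_R|u\cdot g_j|\ge k/(3\ell)$ for all unit vectors $u$. Comparing support functions, we see that
$$\Big\{\sum_R(y_j-a_j)g_j:\ 0\le y_j\le1\Big\}$$
contains the ball of radius $c_0k/(3\ell)>3L^{0.7}$ about the origin.

Thus the system $\sum_{J\cup R}(y_j-a_j)g_j=-z_0$ has a solution with $y_j\in[0,1]$ for $j\in R$. A basic solution has at most $d$ fractional coordinates. After rounding them, the sum $w=\sum_{J\cup R}(y_j-a_j)g_j$ satisfies $|w+z_0|\le d\ell$.

Take a net point $z$ within $1/n$ of $-w$, and flip $y_j$ for the index $j\in R_2$ supplied by Step 3. The new value of $-w$ is within $1/n$ of $A$. Every point of $A$ is within $1/n$ of a sum $\sum(y_j-a_j)g_j$ over $I$ and the used indices, with a regular part on $I$. These values complete $y$ and give the second required inequality. The first holds because $\xi L/2+3kt_0\le\xi L$. $\square$

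**Lemma 2.** *Fix $\eta\in(0,1)$ and let $C$ be Gaussian. With high probability the following holds for every $x\in\{0,1\}^n$. If no Boolean vector $y$ satisfies $C_i(x-y)>1/n$ for all $i$, then there is $\lambda\ge0$ with*
$$\frac n{100mL}\le|\lambda|\le n,\qquad F_x(\lambda)\le(d+2\eta)L.$$

**Proof.** Put $K=100m$, $h=(d+\eta)L$ and $W(\lambda)=\sum e^{-|t_j|/2}$. With high probability all $|v_j|\le L$. In that case $H$, $W$ and $Ca$ are $nL^2$-Lipschitz functions of $\lambda$. We use nets of mesh $n^{-3}$ in subsets of the ball $|\lambda|\le n$, each with at most $n^{5m}$ points.

If $|\lambda|=n/(KL)$, the number of indices with $|t_j|\le1$ has mean at least $KL/2$, and $\mathbb EW\le2KL$. By Chernoff's bounds, $H\ge KL/8$ and $W\le4KL$ except with probability $2e^{-KL/16}$. If $|\lambda|=n$, then $\mathbb EW\le2$, so $\Pr(W\ge L/4)\le(8e/L)^{L/4}$. Recall that $H\le2W$.

Hence, with high probability, $H>h$ and $W\le5KL$ on the whole first sphere, and $H<h$ on the whole second sphere. Both functions decrease along rays. Therefore the compact set
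$$\Gamma=\{\lambda\ge0:H(\lambda)=h\}$$
meets every nonnegative ray and lies between the two spheres, and $W\le5KL$ on it.

Take a net of the shell between the spheres. At each net point, condition on the $t_j$. Whenever its hypotheses hold, apply Lemma 1 to the vectors $g_j$ from (3), with parameters $\eta/2$, $\xi=\eta/(4m)$ and $6K$. By the union bound and the Lipschitz estimates, with high probability every $\lambda\in\Gamma$ has a Boolean vector $y$ such that
$$|C(y-a(\lambda))|\le\frac{\eta L}{2m|\lambda|}.\tag{7}$$

Now fix $x$ and consider the ratio $(F_x(\lambda)-h)/\sum_i\lambda_i$ for nonzero $\lambda\ge0$. By (2), its derivative along a ray has the sign of $h-H$. Its minimum $u$ is therefore attained at a point $\lambda\in\Gamma$.

The function $F_x-h-u\sum_i\lambda_i$ is nonnegative on the orthant and vanishes at this point. Its partial derivatives there are nonnegative, so $C_i(x-a(\lambda))\ge u$ for all $i$. If $F_x(\lambda)>h+\eta L$, then $u>\eta L/(m|\lambda|)$. By (7),
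$$C_i(x-y)\ge\frac{\eta L}{2mn}>\frac1n\quad\text{for all }i,$$
contrary to the hypothesis on $x$. $\square$

### 3.2 The lower bound in Theorem 1

Fix $\eta\in(0,1)$ and put $\varepsilon=n^{-1-\kappa d-5\eta}$. Note that $n^2\varepsilon\to0$. Since $\eta$ is arbitrary, it suffices to show that $\Pr(\underline\rho<\varepsilon)\to0$.

Suppose that $\underline\rho<\varepsilon$, that all $|v_j|\le L$, and that the conclusion of Lemma 2 holds. Some $C'$ with entries at most $\varepsilon$ in modulus changes the Pareto set. So there is a solution $x$ that is efficient for one of the matrices $C$, $C+C'$ and is dominated by some $y$ for the other. The vector $D=x-y\ne0$ satisfies
$$C_iD\ge-\varepsilon\|D\|_1\ \text{ for all }i,\qquad C_kD\le\varepsilon\|D\|_1\ \text{ for some }k.\tag{8}$$
Since $n\varepsilon<1/n$, Lemma 2 applies to $x$ and gives a vector $\lambda$. By (2) and (8), $F_y(\lambda)\le F_x(\lambda)+o(1)$.

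We move $\lambda$ to a small grid. Let $N=\lceil nL^2\rceil$. Let $\Lambda$ consist of the vectors $r\theta$, where $r$ is a power of $1+1/L$ in $[n/(100m^2L),2n]$ and
$$\theta\in\{1/N,2/N,\dots,1\}^m,\qquad\max_i\theta_i=1.$$
Round the coordinates of $\lambda/\|\lambda\|_\infty$ up to positive multiples of $1/N$. This changes each $t_j$ by $O(1/L)$. Then round $\|\lambda\|_\infty$ up to a power of $1+1/L$.

For $b\ge1$ and $z>0$, both $\ln(1+bz)$ and $\ln(1+z^b)$ are at most $b\ln(1+z)$. The two roundings therefore multiply $F_x$ and $F_y$ by at most $1+O(1/L)$. We obtain $\lambda\in\Lambda$ with
$$F_x(\lambda),\,F_y(\lambda)\le(d+2\eta)L+O(1).\tag{9}$$

Each nonzero coordinate of $D$ contributes at least $\ln4$ to $F_x+F_y$, so $\|D\|_1=O(L)$. Also $|\lambda\cdot CD|=O(L)$ by (2). Together with (8), this puts $CD$ in the box
$$B_{\lambda k}=\{z:\ |z_k|\le K\varepsilon L,\ \ |z_i|\le KL/\lambda_i\ \ (i\ne k)\}$$
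for a suitable constant $K$. The total volume of these boxes is
$$\sum_{\lambda\in\Lambda}\sum_k\operatorname{vol}B_{\lambda k}\le\varepsilon L^{O(1)}n^{-d}\Big(\sum_{l=1}^N\frac Nl\Big)^d=\varepsilon L^{O(1)}.\tag{10}$$

For $D\in\{-1,0,1\}^n$ define
$$w_\lambda(D)=\prod_j(1+e^{-|t_j|})^{-\kappa}\prod_{j:\,D_j\ne0}e^{-\kappa|t_j|/2}.\tag{11}$$
Comparison of the factors gives $w_\lambda(x-y)\ge e^{-\kappa(F_x+F_y)/2}$. By (9), this is at least $c\,n^{-\kappa(d+2\eta)}$ for a constant $c>0$.

On the other hand, for fixed $\lambda\in\Lambda$ and any box $B$,
$$\mathbb E\sum_{D\ne0}w_\lambda(D)\mathbf 1\{CD\in B\}\le2n\operatorname{vol}B\,\big(\mathbb E\,G(|t_1|)\big)^{n-1}.\tag{12}$$
To see this, choose a nonzero coordinate $j$ of $D$ and its sign, in $2n$ ways. Bound its factor in (11) by 1 and integrate over $v_j$, whose density is at most 1. Summing over the three values of any other coordinate $D_l$ gives the factor $G(|t_l|)$.

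By the definition (4) of $\kappa$,
$$\mathbb E\,G(|t_1|)-1=\frac{\sqrt{2/\pi}}{|\lambda|}\int_0^\infty(G(t)-1)\big(e^{-t^2/(2|\lambda|^2)}-1\big)dt=O(|\lambda|^{-3}).$$
So the last factor in (12) tends to 1. Markov's inequality and (10) now yield
$$\Pr(\underline\rho<\varepsilon)\le o(1)+n^{1+\kappa(d+2\eta)}\varepsilon L^{O(1)}=o(1).\qquad\square$$

### 3.3 The lower bounds in Theorem 2

(a) We may assume that $\varepsilon\phi mn\le1$, since otherwise the claim is trivial for large $K_m$. In particular, $\varepsilon\le1$.

We use the perturbing matrices from the proof in [5]. Let $\Sigma_x$ have the entry $1-2x_j$ throughout column $j$. If all $|c'_{ij}|\le\varepsilon$, then for every $y$
$$-\varepsilon\Sigma_x(y-x)\le C'(y-x)\le\varepsilon\Sigma_x(y-x).$$
Thus, if $\underline\rho<\varepsilon$, some $x$ is inefficient for $C-\varepsilon\Sigma_x$ and efficient for $C+\varepsilon\Sigma_x$. Pass from the first matrix to the second by changing the entries one at a time in a fixed order. At some step $(i,j)$ the solution $x$ becomes efficient.

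Fix $x,i,j$ and all entries except $c_{ij}$. Efficiency of $x$ is monotone in this entry, so the event just described confines $c_{ij}$ to an interval of length $2\varepsilon$. It also requires $x$ to be efficient for the intermediate matrix within $\{z\in X:z_j=x_j\}$. The latter condition does not involve column $j$.

To remove the dependence of the intermediate matrix on $x$, replace the density $f$ of each entry by $\bar f(t)=\sup_{|u-t|\le\varepsilon}f(u)$. This function is unimodal and majorizes both shifts $f(t\pm\varepsilon)$. Its integral lies in $[1,1+2\varepsilon\phi]$. Let $\bar C$ have independent entries with densities proportional to these functions. The probability of our event is at most
$$2\varepsilon\phi\,(1+2\varepsilon\phi)^{mn}\Pr\big(x\text{ is efficient for }\bar C\text{ in }\{z\in X:z_j=x_j\}\big).$$

The matrix $\bar C/2$ is $2\phi$-smooth, and $(1+2\varepsilon\phi)^{mn}\le e^2$. Sum over $x$, applying (1) to the two parts of $X$, and then sum over the $mn$ pairs $(i,j)$. The result is $O(\phi^mn^{2m-1}\varepsilon)$.

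(b) With high probability all $|c_{ij}|\le L$. Conditionally on this, $C/L$ is $L$-smooth. Since $\underline\rho$ is positively homogeneous in $C$, the claim follows from (a). $\square$

### 3.4 The upper bounds

Let each Boolean vector be feasible independently with probability $\chi$. We treat two cases together:

* **A:** $\chi=1$ and $\alpha=\kappa$ (Theorem 1);
* **B:** $\chi=n^{-d}$ and $\alpha=2$ (Theorem 2(c)).

Fix $0<\eta<(\kappa-1)/4$ and put
$$\varepsilon=n^{-1-\alpha d+(d+3)\eta},\qquad M=n^{d-\eta},\qquad h=\ln(M/\chi).$$
It suffices to prove that $\overline\rho\le2\varepsilon$ with high probability. Let
$$b=\int_0^\infty\Big(\frac{te^{-\kappa t/2}}{(1+e^{-t})^\kappa}+G(t)\ln(1+e^{-t})\Big)dt$$
in case A, and let $b=\int_0^\infty s(t)\,dt$ in case B. Put
$$\nu=(h-L^{2/3})/b,\qquad\beta=\sqrt{2/\pi}\,n/\nu=\Theta(n/L).$$
Choose a set $\Lambda$ of $\Theta(n^{d-d\eta})$ vectors of length $\beta$, with all coordinates at least $\beta/(2\sqrt m)$ and all mutual angles at least $n^{-1+\eta}$. The estimates below are uniform over $\Lambda$.

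*Step 1. A local event.* Fix $\lambda\in\Lambda$. Let $I$ be the set of indices of the columns lying in the slab $B_\lambda=\{v:|\lambda\cdot v|\le h\}$. For $S\subseteq I$, obtain $x^S$ from the minimizer of $\lambda\cdot Cx$ on the whole cube by flipping the coordinates in $S$. Call $S$ *feasible* if $x^S\in X$. Put
$$F(S)=\sum_{j\in S}|t_j|+\sum_{j\in I}\ln(1+e^{-|t_j|}).$$
Then $\sum_Se^{-F(S)}=1$ and $\lambda\cdot C(x^S-x^T)=F(S)-F(T)$.

Call $S$ *low* if $F(S)\le h$. There are at most $e^h$ low sets. Flipping a coordinate outside $I$ increases $\lambda\cdot Cx$ by more than $h$. Hence, if $S$ is low and $Cz\le Cx^S$, then $z=x^{S'}$ for a low set $S'$.

A pair $(S,T)$ is *admissible* if
$$F(T)+1\le F(S)\le h,\qquad|S\triangle T|\ge\sqrt L.$$
The configuration is *moderate* if $|I|\le L^3$ and at most $2M$ low sets are feasible. For a moderate configuration, let $\mathcal D$ be the set of differences $x^S-x^T$ over admissible pairs of feasible sets. Otherwise let $\mathcal D=\emptyset$. In either case $|\mathcal D|\le4M^2$.

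Let $A_\lambda$ be the event that the configuration is moderate and some admissible pair of feasible sets has the following two properties:

* $x^T$ is the only solution $z\in X\setminus\{x^S\}$ with $Cz\le Cx^S$;
* $C_1(x^S-x^T)\le\varepsilon$.

On this event $x^S$ is inefficient. Choose $j\in S\triangle T$ and add $2\varepsilon(1-2x^S_j)$ to $c_{1j}$. No quantity $C_i(z-x^S)$ decreases, and $C_1(x^T-x^S)$ becomes positive. So $x^S$ becomes efficient. Thus $A_\lambda$ implies $\overline\rho\le2\varepsilon$.

The event $A_\lambda$ is determined by the columns in $B_\lambda$ and by the feasibility of the sets $S$. We first study it in the *Poisson model*, marked by an asterisk. There the columns form a Poisson process with intensity $n$ times the Gaussian measure, and each $S\subseteq I$ is feasible independently with probability $\chi$. The numbers $|t_j|$, $j\in I$, then have intensity $\nu e^{-t^2/(2\beta^2)}$ on $[0,h]$. An *enlarged model* is obtained by adding at most $l_0=\lceil3d/\eta\rceil$ fixed columns to the slab.

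*Step 2. The number of differences.* We claim that
$$\mathbb E^*|\mathcal D|\ge M^\alpha n^{-o(1)},\tag{13}$$
and that the mean of $|\mathcal D|$ is $O(M^\alpha)$ uniformly over enlarged models.

The upper bound is immediate in case B. In case A, restrict the products in (11) to $I$. Every $D\in\mathcal D$ has $w_\lambda(D)\ge M^{-\kappa}$, so $|\mathcal D|\le M^\kappa\prod_IG(|t_j|)$. By (4),
$$\mathbb E^*\prod_{j\in I}G(|t_j|)=\exp\Big(\nu\int_0^h(G(t)-1)e^{-t^2/(2\beta^2)}dt\Big)=1+o(1).\tag{14}$$
Each added column multiplies the product by at most 3. This proves the upper bound.

To prove (13) we change the measure. In case A, give each pair of *disjoint* subsets $S,T\subseteq I$ the weight $e^{-\alpha(F(S)+F(T))/2}$. In case B, give this weight to every pair. The expected total weight is $1+o(1)$ in case A by (14), and it is 1 in case B. Normalizing, we get a joint probability law of the process and the pair.

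In case A, the values $|t_j|$ on $S$, on $T$ and on the rest of $I$ form independent Poisson processes under this law. Their intensities are the original one multiplied by
$$\frac{e^{-\kappa t/2}}{(1+e^{-t})^\kappa},\qquad\frac{e^{-\kappa t/2}}{(1+e^{-t})^\kappa},\qquad\frac1{(1+e^{-t})^\kappa},$$
respectively. In case B the process is unchanged, and each index enters $S$ and $T$ independently with probability $1/(1+e^{|t_j|})$.

In both cases the new law has the following properties:

* $F(S)$ and $F(T)$ have mean $\nu b+o(1)=h-L^{2/3}+o(1)$ and variance $O(L)$;
* $|S\triangle T|$ and $|I|$ are Poisson variables with means $\Theta(L)$ and $O(L^2)$;
* $F(S)-F(T)$ is a symmetric compound Poisson sum, asymptotically normal with variance $\Theta(L)$.

So with probability $1/2-o(1)$ the pair is admissible, $|I|\le L^3$ and $F(T)\ge h-2L^{2/3}$. Such a pair has weight at most $e^{-\alpha h}n^{o(1)}$. Consequently, in the original Poisson model the expected number of these pairs is at least $e^{\alpha h}n^{-o(1)}$.

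In case A we have $e^h=M$, and different disjoint pairs have different differences. This gives (13).

In case B, a given pair is feasible with probability $\chi^2$. Conditionally on this, more than $2M$ low sets are feasible with probability $o(1)$. Any other pair of low sets with the same difference has no member in common with the given pair, because no three vertices of a cube are collinear. There are at most $e^h$ such pairs, so one of them is feasible with probability at most $e^h\chi^2=n^{-\eta}$. Hence $\mathbb E^*|\mathcal D|\ge\chi^2e^{2h}n^{-o(1)}$, which is (13).

*Step 3. The probability of the local event.* Condition on the numbers $t_j$ and on the feasible sets. This fixes $\mathcal D$. For $D\in\mathcal D$, let $E_D$ be the event that $CD\ge0$ and $C_1D\le\varepsilon$.

By (3), $CD$ is a normal vector in a hyperplane $\lambda\cdot z=r$ with $1\le r\le h$. Its centre is $r\lambda/\beta^2$, and its variance in each direction of the hyperplane is $\|D\|_1\in[1,L^3]$. The nonnegative part of the hyperplane is a simplex of diameter $o(1)$ containing the centre. Since $\varepsilon\beta\to0$, the part of this simplex with $z_1\le\varepsilon$ has $d$-dimensional volume $\Theta(\varepsilon(r/\beta)^{d-1})$. Therefore
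$$\Pr(E_D)=\varepsilon n^{1-d+o(1)}.\tag{15}$$

Let $D'$ be an integer vector supported on $I$ and not collinear with $D$. The Gram determinant of $D,D'$ is at least 1. Given $CD$, the vector $CD'$ thus has variance at least $L^{-3}$ in each direction of its hyperplane, and its density there is at most $L^{O(1)}$.

Fix a feasible admissible pair $(S,T)$ representing $D$, and condition on $E_D$. Since $-D\notin\mathcal D$, the probability that $E_{D'}$ holds for another $D'\in\mathcal D$ is at most
$$4M^2\varepsilon n^{1-d+o(1)}=n^{(1-\alpha)d+(d+1)\eta+o(1)}=o(1).$$
For a third feasible low set $S'$, the vector $x^S-x^{S'}$ is not collinear with $D$. The inequality $C(x^S-x^{S'})\ge0$ confines its image to a simplex of volume $O((h/\beta)^d)$. So some such $S'$ satisfies this inequality with probability at most $2Mn^{-d+o(1)}=o(1)$.

When neither possibility occurs, $A_\lambda$ holds and $D$ is the only element of $\mathcal D$ whose event occurs. Thus the conditional probability of $A_\lambda$ is at least $(1-o(1))\sum_D\Pr(E_D)$. By (13) and (15),
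$${\Pr}^*(A_\lambda)\ge u\,n^{-o(1)},\qquad u:=\varepsilon n^{1-d}M^\alpha\ge n^{-d+(d+1)\eta}.\tag{16}$$

In an enlarged model, each $D\in\mathcal D$ involves a random column, because $\sqrt L>l_0$. So the upper estimate in (15) remains true. By Step 2 and the union bound,
$$\Pr(A_\lambda)\le u\,n^{o(1)}\quad\text{in every enlarged model.}\tag{17}$$

*Step 4. Different weight vectors.* Return to the model with $n$ columns. The quantity $Z_\lambda=\Pr(A_\lambda\mid C)$ is a function of the set of columns in $B_\lambda$. Take distinct $\lambda,\lambda'\in\Lambda$.

Consider the vectors $v$ outside both slabs for which $\lambda\cdot v$ and $\lambda'\cdot v$ have opposite signs. They have Gaussian measure at least $n^{-1+\eta}/\pi-O(L^2/n)$. Outside a negligible event some column is of this kind. Then the two families of vectors $x^S$ attached to $\lambda$ and $\lambda'$ are disjoint, so $A_\lambda$ and $A_{\lambda'}$ are independent given $C$. Hence $\Pr(A_\lambda\cap A_{\lambda'})$ differs negligibly from $\mathbb E(Z_\lambda Z_{\lambda'})$.

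The union of the slabs has Gaussian measure $O(L^2/n)$, and $Z_\lambda Z_{\lambda'}$ vanishes if it contains more than $2L^3$ columns. For counts up to $2L^3$, the ratio of the binomial and Poisson probabilities is uniformly $1+o(1)$. Given the count, the columns in this union have the same law in both models. The same reasoning applies to one slab, so
$$\mathbb E(Z_\lambda Z_{\lambda'})=(1+o(1))\,\mathbb E^*(Z_\lambda Z_{\lambda'}),\qquad\Pr(A_\lambda)=(1+o(1))\,\mathbb E^*Z_\lambda .$$

In the Poisson model, the number of columns in $B_\lambda\cap B_{\lambda'}$ has mean
$$\zeta=O\big(n(h/\beta)^2n^{1-\eta}\big)=n^{-\eta+o(1)}.$$
Given these shared columns, $Z_\lambda$ and $Z_{\lambda'}$ are independent. An unconditioned process misses the intersection with probability $e^{-\zeta}$. So the conditional mean of $Z_\lambda$ is at most $e^\zeta$ times its mean when the shared columns are added to an unconditioned process.

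Separate the cases of no shared columns, between 1 and $l_0$ shared columns, and more than $l_0$. Using (17) and then (16), we get
$$\mathbb E^*(Z_\lambda Z_{\lambda'})\le e^{2\zeta}\,\mathbb E^*Z_\lambda\,\mathbb E^*Z_{\lambda'}+\zeta u^2n^{o(1)}+\zeta^{l_0}=(1+o(1))\,\mathbb E^*Z_\lambda\,\mathbb E^*Z_{\lambda'} .$$

Let $Y$ count the vectors $\lambda\in\Lambda$ for which $A_\lambda$ occurs. By (16), $\mathbb EY\ge n^{\eta-o(1)}$. We have also shown that $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$. By Chebyshev's inequality, $Y>0$ with high probability. This completes the proofs of Theorems 1 and 2. $\square$

## 4 Corollaries

Let $1/p+1/p'=1$, with $1/\infty=0$. For $P^m(C)\ne X$, Theorem 1 of [5] states that $\varphi^m(p)\le\rho^m(p,q)\le\psi^m(p,q)$, where
$$\varphi^m(p)=\min_{x\in X\setminus P^m(C)}\max_y\min_i\frac{C_i(x-y)}{\|x-y\|_{p'}},\qquad\psi^m(p,q)=\min\Big\{\min_i\|C_i\|_p,\ n^{1/p}m^{1/q}\varphi^m(\infty)\Big\},$$
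and $y$ runs over the efficient solutions dominating $x$.

**Corollary 1.** *Let $m\ge2$ be fixed, $X=\{0,1\}^n$ and $C$ Gaussian. With high probability, for all $p,q$,*
$$\rho^m(p,q)=n^{o(1)}\varphi^m(p),\qquad\psi^m(p,q)=n^{1/p+o(1)}\rho^m(p,q).$$

Indeed, $\rho^m(\infty,\infty)=\varphi^m(\infty)\le\varphi^m(p)\le\rho^m(p,q)$, and with high probability all $\|C_i\|_p\ge1$. It remains to apply Theorem 1.

**Corollary 2.** *For each fixed $m\ge2$ there are deterministic sets $X_n\subseteq\{0,1\}^n$ such that, for Gaussian $C$, with high probability $\rho^m(p,q)=n^{1-2m+o(1)}$ for all $p,q$. The exponent $2m-1$ in Theorem 2(a) cannot be lowered, even if $\phi^m$ is replaced by any fixed power of $\phi$.*

The sets $X_n$ are obtained from Theorem 2(b),(c) by averaging over $X$, with $\eta$ tending to zero slowly enough. A smaller exponent in (a) would give a smaller exponent in (b) by the truncation used in Section 3.3, contradicting (c).

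Since our lower bounds concern $\underline\rho$, they also give a precision sufficient to preserve the entire Pareto set.

**Corollary 3.** *Fix $m\ge2$ and $\eta,\delta>0$, and round all entries of $C$ to $k$ binary digits after the point.*

*(a) If $X=\{0,1\}^n$, $C$ is Gaussian and $k\ge(1+\kappa(m-1)+\eta)\log_2n$, then with high probability the Pareto set is unchanged.*

*(b) If $X$ is arbitrary, $C$ is $\phi$-smooth and $k\ge(2m-1)\log_2n+m\log_2\phi+\log_2(K_m/\delta)$, then the Pareto set is unchanged with probability at least $1-\delta$.*

For $m=1$ the radius of the unconstrained Gaussian problem is $\min_j|c_{1j}|$, which is of order $1/n$. This agrees with both exponents. For $m\ge2$ we have not determined the factors $n^{o(1)}$, and we leave open whether $\kappa$ is the same for other distributions of the coefficients.
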